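# Projection-Free Minimax Optimization over Polytopes at the Rate of Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth minimax problems whose feasible sets are available only through linear minimization oracles (LMOs). For nonconvex–concave problems over polytopes, the best known method needs $O(\epsilon^{-3})$ gradient and LMO calls to find an $\epsilon$-stationary point, and its constants depend on pyramidal widths. Under the same assumptions, we reduce all of these counts to $O(\epsilon^{-2})$, which is the Frank–Wolfe rate for nonconvex minimization. A second method keeps the $O(\epsilon^{-2})$ gradient count and makes only $O(\epsilon^{-1})$ primal LMO calls. If smoothness and concavity extend to a ball or box containing the dual set, it also makes only $O(\epsilon^{-1}\log(1/\epsilon))$ dual LMO calls. Symmetric results hold for convex–nonconcave problems. For convex–concave problems, $O(\log(1/\epsilon))$ calls of each kind suffice. The constants are polynomial in the dimensions and involve no pyramidal width. The bounds count oracle calls, and the computation between calls is heavier than a Frank–Wolfe step.

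## 1 Introduction

Over many polytopes, such as those of matchings, flows and spanning trees, a combinatorial algorithm for linear optimization is the natural way to access the feasible set. This has motivated methods for

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y)\tag{P}$$

that use only gradients of $f$ and LMOs over $\mathcal X$ and $\mathcal Y$. We consider the nonconvex–concave (NC–C), convex–nonconcave (C–NC) and convex–concave (C–C) cases.

For NC–C problems, Boroun et al. (2023) proved an $O(\epsilon^{-6})$ bound when $\mathcal Y$ is strongly convex. Giang-Tran et al. (2026) reached that order over general convex sets, and $O(\epsilon^{-5})$ for C–C problems. The closest work is Anonymous (2026). It combines away steps with smoothing and dual perturbation, and obtains $O(\epsilon^{-3})$ for NC–C and $O(\epsilon^{-2})$ for C–C problems over polytopes. It leaves open whether these rates can be moved toward those of projection-based methods. With projections, the optimal dimension-free rate for NC–C game stationarity is $\epsilon^{-5/2}$ (Pan et al., 2026; Zhang et al., 2026).

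**Table 1:** Dependence of the oracle counts on $\epsilon$. The last three NC–C rows and the last two C–C rows certify two-sided Frank–Wolfe stationarity.

| Setting | Method | Gradients | LMO over $\mathcal X$ | LMO over $\mathcal Y$ |
|---|---|---|---|---|
| NC–C | Giang-Tran et al. (2026) | $\epsilon^{-6}$ | $\epsilon^{-6}$ | $\epsilon^{-6}$ |
| | Anonymous (2026), same certificate as ours | $\epsilon^{-3}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| | **Theorem 3.2** | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| | **Theorem 3.3(a)** | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ |
| | **Theorem 3.3(b)**, with Assumption 2.3 | $\epsilon^{-2}$ | $\epsilon^{-1}$ | $\epsilon^{-1}\log(1/\epsilon)$ |
| C–C | Giang-Tran et al. (2026) | $\epsilon^{-5}$ | $\epsilon^{-5}$ | $\epsilon^{-5}$ |
| | Anonymous (2026) | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| | **Theorem 3.4** | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ | $\log(1/\epsilon)$ |

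Away-step bounds are not dimension-free, however. Their constants grow with the ratio of diameter to pyramidal width. By Deza et al. (2026, Theorem 1.1), every polytope $K$ satisfies

$$\dim K\le 2\big(\operatorname{diam}(K)/\operatorname{PWidth}(K)\big)^2.$$

A bound that is polynomial in the dimension is therefore polynomial in this ratio. The converse fails, since the ratio can be exponentially large even for a 0–1 simplex (Rademacher & Shu, 2020). So $\epsilon^{-5/2}$ need not be the right target, and we ask:

*With constants polynomial in the dimension, can projection-free minimax methods match the rate of Frank–Wolfe minimization?*

We show that they can, and that the number of LMO calls can be smaller still.

**Contributions.** First, we give a bundle method for NC–C problems that uses $O(\epsilon^{-2})$ calls to each oracle. It stores Frank–Wolfe displacements in $x$, each paired with an affine function of $y$. When $x$ moves, all stored pairs remain valid after being halved, so the search in $y$ never restarts. A second amortization argument produces feasible dual queries at an average LMO cost that is independent of $\epsilon$. Together these avoid any factor $\log(1/\epsilon)$ in the leading term. The bounds do not depend on the dimension or the faces of $\mathcal X$.

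Second, we reduce the LMO counts by approximating $\mathcal X$ from inside and $\mathcal Y$ from outside. Refining either approximation favors the minimizing player. With suitable barriers, each refinement lowers one common potential by order $\epsilon$, whereas a Frank–Wolfe step gains only order $\epsilon^2$.

Third, the same tools give linear convergence for C–C problems. We build on level methods, center-of-gravity cuts and two classical barriers; Appendix A credits these ideas. We do not address the Kurdyka–Łojasiewicz settings of Anonymous (2026).

## 2 Problem Setup

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be compact convex sets of dimensions $d_x,d_y\ge1$, and put $d=d_x+d_y$. Polytopes are the motivating case, but the proofs do not need them.

**Assumption 2.1.** The function $f$ is continuously differentiable. On $\mathcal X\times\mathcal Y$, each of $\nabla_xf$ and $\nabla_yf$ changes by at most $L(\|x-x'\|+\|y-y'\|)$ between $(x,y)$ and $(x',y')$.

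**Assumption 2.2.** For each $x\in\mathcal X$, $f(x,\cdot)$ is concave on $\mathcal Y$.

These are the NC–C assumptions of Anonymous (2026), and they are in force throughout. Let $D$ bound both diameters, and set

$$\Phi(x)=\max_{y\in\mathcal Y}f(x,y),\qquad \Delta=\max_{\mathcal X\times\mathcal Y}f-\min_{\mathcal X}\Phi .$$

Let $M$ bound $|\langle\nabla_xf(x,y),x'-x''\rangle|+|\langle\nabla_yf(x,y),y'-y''\rangle|$ over all feasible points. It will appear only inside logarithms. We take $L,D,M$ as known.

The next assumption is used only in Theorem 3.3(b).

**Assumption 2.3.** A ball or box $\bar{\mathcal Y}\supseteq\mathcal Y$ is given such that Assumptions 2.1 and 2.2 hold on $\mathcal X\times\bar{\mathcal Y}$. In this case $L,D,M$ and the first term of $\Delta$ refer to $\mathcal X\times\bar{\mathcal Y}$.

It holds, for example, when $f$ is twice continuously differentiable and affine in $y$. This covers both benchmark problems of Anonymous (2026).

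### 2.1 Stationarity and oracle model

The Frank–Wolfe gaps are

$$\mathcal G_{\mathcal X}(x,y)=\max_{s\in\mathcal X}\langle\nabla_xf(x,y),x-s\rangle,\qquad \mathcal G_{\mathcal Y}(x,y)=\max_{s\in\mathcal Y}\langle\nabla_yf(x,y),s-y\rangle .$$

**Definition 2.4.** A pair in $\mathcal X\times\mathcal Y$ is an *$\epsilon$-Frank–Wolfe stationary point* ($\epsilon$-FWSP) if both gaps are at most $\epsilon$.

We count gradient evaluations and LMO calls, and we use no function values. Gradients are evaluated only in $\mathcal X\times\mathcal Y$, except that Theorem 3.3(b) uses $\mathcal X\times\bar{\mathcal Y}$. Computations on data already collected are treated as exact and are not counted.

We assume $0<\epsilon\le LD^2$ and write

$$\Lambda=\ln\frac{2d(M+LD^2)}{\epsilon},\qquad \Lambda_y=\ln\frac{2d_y(M+LD^2)}{\epsilon}.$$

In bounds that display the problem parameters, $O(\cdot)$ hides only absolute constants.

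## 3 Main Results

### 3.1 Algorithms

**Initialization.** We start with a construction of Betke & Henk (1993), proved in Appendix B.

**Lemma 3.1.** Let $K\subset\mathbb R^m$ be compact and convex of dimension $k\ge1$. With $2m$ LMO calls one can find $\operatorname{aff}K$, a finite set $V_K\subset K$, and $k$-dimensional parallelepipeds with

$$\Pi_K^-\subseteq\operatorname{conv}V_K\subseteq K\subseteq\Pi_K,\qquad \operatorname{vol}\Pi_K=k^k\operatorname{vol}\Pi_K^-.$$

After this step we identify $\operatorname{aff}K$ isometrically with $\mathbb R^k$ and restrict gradients to it. The one-time cost, at most $2n$ primal and $2m$ dual calls, is omitted from the theorems. Theorem 3.2 needs only the dual initialization.

**Feasible queries.** A *convex body* is a compact convex set with nonempty interior. A point $c$ is *central* for a convex body $P\subset\mathbb R^k$ if every closed halfspace containing $c$ contains at least a third of the volume of $P$. The centroid is central (Grünbaum, 1960), and central points are interior. Given $P$ and $c$, write

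$$P'=c+\tfrac1{k+1}(P-c).$$

Identify affine functions on $\mathbb R^k$ with $\mathbb R^{k+1}$, and define

$$\|a\|_P=\max_P|a|,\qquad S(P,V)=\{a:\ \|a\|_P\le1,\ a\le0\text{ on }V\}.$$

Algorithm 1 either finds a point of $K\cap P'$ or separates $c$ from $K$. Its atom set $V$ starts at $V_K$ and is kept between calls.

> **Algorithm 1: Locate$(P,c)$ for a set $K$**
>
> While $\operatorname{conv}V\cap P'=\emptyset$:
> 1. Let $a$ be a central point of $C=\{a\in S(P,V):a(c)\ge0\}$.
> 2. Find $s\in\arg\max_K a$ with one LMO call.
> 3. If $a(s)\le0$, return the halfspace $\{a\le a(c)\}$. Otherwise add $s$ to $V$.
>
> Return a point of $\operatorname{conv}V\cap P'$.

**The bundle method.** We describe it for

$$F(x,y)=f(x,y)+p(x)-q(y),$$

where $p$ and $q$ are closed convex functions with bounded domains and $\operatorname{dom}p\subseteq\mathcal X$. The associated gaps are

$$\begin{aligned}\mathcal G_p(x,y)&=\max_s\{\langle\nabla_xf(x,y),x-s\rangle+p(x)-p(s)\},\\ \mathcal G_q(x,y)&=\max_s\{\langle\nabla_yf(x,y),s-y\rangle+q(y)-q(s)\}.\end{aligned}$$

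Both are nonnegative. In the basic version, $p$ and $q$ are the indicator functions of $\mathcal X$ and $\mathcal Y$. The gaps are then $\mathcal G_{\mathcal X}$ and $\mathcal G_{\mathcal Y}$, each costs one LMO call, and we use the subgradient $q'(y)=0$.

The method keeps a convex body $Q\supseteq\operatorname{dom}q$ and a bundle $\mathcal B$ of pairs $(w,\ell)$. Here $w$ is a primal displacement and $\ell$ is affine in $y$. Put

$$P(t)=\{y\in Q:\ \ell(y)\le t\text{ for all }(w,\ell)\in\mathcal B\}.$$

> **Algorithm 2: Bundle Frank–Wolfe$(p,q,x,\delta)$**, for $x\in\operatorname{dom}p$ and $0<\delta\le LD^2$
>
> Set $\gamma=\delta/(5LD^2)$, $\eta=2L\gamma^2D^2$, $\mathcal B=\{(0,0)\}$ and $Q=\Pi_{\mathcal Y}$. Repeat the applicable step.
>
> *Serious step, if $P(\eta)=\emptyset$.*
> 1. Choose convex weights $\lambda_i$ on $\mathcal B$ with $\sum_i\lambda_i\ell_i>\eta$ on $Q$.
> 2. Set $x\leftarrow x+\frac12\sum_i\lambda_iw_i$, and replace every $(w,\ell)$ by $(w/2,\ell/2)$.
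>
> *Round, if $P(\eta)\ne\emptyset$.*
> 1. Choose a central point $c$ of $P(2\eta)$ and call Locate$(P(2\eta),c)$ for $\mathcal Y$.
> 2. If it returns a halfspace, intersect $Q$ with it and end the round.
> 3. If it returns a point $y$ with $\mathcal G_p(x,y)+\mathcal G_q(x,y)\le\delta$, return $(x,y)$.
> 4. Otherwise let $s$ attain $\mathcal G_p(x,y)$ and add to $\mathcal B$ the pair
> $$w=\gamma(s-x),\qquad \ell(\cdot)=2\eta-\langle\nabla_yf(x+w,y)-q'(y),\ \cdot-y\rangle .$$

The weights in a serious step exist by the minimax theorem, because $\min_Q\max_i\ell_i>\eta$.

**Inner and outer models.** To save LMO calls, we run Algorithm 2 on explicit models of the feasible sets. For a compact set $A\subset\mathbb R^{d_x}$ with full-dimensional hull and a convex body $R\subset\mathbb R^{d_y}$, define

$$u_A(x)=\ln\int\exp\Big(-\max_{s\in A}\langle\lambda,s-x\rangle\Big)d\lambda,\qquad \Gamma_R(\theta)=\ln\int_Re^{\langle\theta,y\rangle}dy,\qquad e_R=\Gamma_R^*.$$

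Up to an additive constant, $u_A$ is the universal barrier of $\operatorname{conv}A$ (Nesterov & Nemirovskii, 1994). The conjugate $e_R$ is the entropic barrier of $R$ (Bubeck & Eldan, 2015). Their domains are the interiors of these sets.

When $q=\mu e_R$, Algorithm 2 starts from $Q=R$, uses $q'=\nabla q$, and takes $y=c$ without calling Locate. It then makes no dual LMO calls. When $p=\mu u_A$, it makes no primal LMO calls.

> **Algorithm 3: Inner–outer barrier method, variants (a) and (b)**
>
> Set $\mu=\epsilon/(7d)$, $\rho=\mu/(M+2LD^2)$ and $A=V_{\mathcal X}$. Let $x$ be the center of $\Pi^-_{\mathcal X}$. In variant (b), set $R=\Pi_{\mathcal Y}\cap\bar{\mathcal Y}$. Repeat the following *phase*.
> 1. Let $p=\mu u_A$. Let $q$ be the indicator of $\mathcal Y$ in variant (a), and $\mu e_R$ in variant (b).
> 2. Set $(x,y)\leftarrow$ Bundle Frank–Wolfe$(p,q,x,\mu/50)$.
> 3. Find $s\in\mathcal X$ attaining $\mathcal G_{\mathcal X}(x,y)$. If this gap exceeds $7d_x\mu$, add $s$ to $A$ and end the phase.
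> 4. In variant (a), return $(x,y)$.
> 5. In variant (b), call Locate$(y+\rho(R-R),\,y)$ for $\mathcal Y$. If it returns a point $\bar y$, return $(x,\bar y)$. Otherwise intersect $R$ with the returned halfspace.

The body in step 5 is symmetric about $y$, so $y$ is central for it.

### 3.2 Convergence Guarantees

**Theorem 3.2 (NC–C problems).** The basic version of Algorithm 2, with $\delta=\epsilon$ and any starting point in $\mathcal X$, returns an $\epsilon$-FWSP. It uses

$$N=O\Big(d_y\frac{LD^2\Delta}{\epsilon^2}+d_y\Lambda_y\Big)$$

gradients and primal LMO calls, and $O(Nd_y\ln(2d_y))$ dual LMO calls.

**Theorem 3.3 (NC–C problems with fewer LMO calls).** Let $T=\Delta/\epsilon+\Lambda$, and suppose Assumption 2.3 holds if variant (b) is used. Algorithm 3 returns an $\epsilon$-FWSP using $O(dT)$ primal LMO calls and

$$N=O\Big(d^3\,T\Big(\frac{LD^2}{\epsilon}+\Lambda\Big)\Big)$$

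gradients. The number of dual LMO calls is

- (a) $O(Nd\ln(2d))$ in variant (a);
- (b) $O(d^2T\Lambda)$ in variant (b).

Replacing $f(x,y)$ by $\tilde f(y,x)=-f(x,y)$ exchanges the two Frank–Wolfe gaps. Both theorems therefore hold for C–NC problems, with the roles of the two sets exchanged.

**Theorem 3.4 (C–C problems).** Suppose also that $f(\cdot,y)$ is convex on $\mathcal X$ for each $y\in\mathcal Y$. The method of Section 4.2 returns an $\epsilon$-FWSP whose saddle-point gap is at most $\epsilon$. It uses $O(d\Lambda)$ gradients and $O(d^2\ln(2d)\Lambda)$ calls to each LMO.

**Remark 3.5 (Work between calls).** The basic version of Algorithm 2 solves linear programs and finds central points in dimension at most $d_y+1$. Exact centroids are not needed, and central points can be found with high probability by sampling (Bertsimas & Vempala, 2004). Algorithm 3 also evaluates log-concave integrals. We claim no advantage in running time over away-step methods when the oracles are cheap.

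## 4 Convergence Analysis

We state the main estimates and derive the theorems from them. The estimates are proved in Appendices C–E.

### 4.1 Nonconvex Problems

Our potential is

$$W(x)=\max_yF(x,y).$$

In the basic version, $W=\Phi$. The first estimate controls the serious steps.

**Proposition 4.1 (Descent).** If Algorithm 2 starts at $x^0$, then after $N_{\rm s}$ serious steps we have $x\in\operatorname{dom}p$ and

$$W(x)\le W(x^0)-N_{\rm s}\frac\eta4=W(x^0)-N_{\rm s}\frac{\delta^2}{50LD^2}.$$

The number of rounds is controlled by a purely geometric statement. A *localization process* for a convex body $K\subset\mathbb R^k$, with parameters $\eta,H>0$, keeps a convex body $Q\supseteq K$ and a finite family of affine functions. These define $P(t)$ as above. Initially $\operatorname{vol}Q\le k^k\operatorname{vol}K$ and the family is $\{0\}$. Two operations may be applied in any order.

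- A *halving* divides every function in the family by two.
- A *round* is allowed if $P(\eta)\neq\emptyset$. It selects a central point $c$ of $P=P(2\eta)$ and does one of two things:
  - it intersects $Q$ with a halfspace that contains $K$ and has $c$ on its boundary; or
  - it adds a function $\ell$ with $\ell\le2\eta+H$ on $K$ and $\ell(y)=2\eta$ for some $y\in P'$.

The last round may stop before making its update.

**Proposition 4.2 (Amortized localization).** Suppose a localization process performs $N$ rounds and $N_{\rm s}$ halvings.

1. We have $N\le1+12kN_{\rm s}+9k\ln\big(k(1+H/\eta)\big)$.
2. If each round calls Locate$(P,c)$ once, these calls use $O(Nk\ln(2k))$ LMO calls in total.

*Proof of Theorem 3.2.* Proposition 4.1 gives $N_{\rm s}\le50LD^2\Delta/\epsilon^2$. Any finite part of the run is a localization process for $K=\mathcal Y$ with $H=M$. Since $\ln(d_y(1+M/\eta))=O(\Lambda_y)$, Proposition 4.2(1) bounds the number of rounds as claimed. The algorithm therefore stops, and its stopping test certifies an $\epsilon$-FWSP. Outside Locate, a round uses at most two gradients and one call to each LMO. Proposition 4.2(2) counts the remaining calls. ∎

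For Algorithm 3, we show that each change of model lowers $W$ by a fixed multiple of $\mu$ while $x$ stays fixed.

**Proposition 4.3 (Progress from a model update).** Let $(x,y)$ be the output of step 2 of Algorithm 3.

1. If step 3 enlarges $A$, then $W(x)$ decreases by at least $\mu/13$.
2. In variant (b), $\max_{s\in R}\langle\nabla_yf(x,y),s-y\rangle\le6d_y\mu$. If step 5 cuts $R$, then $W(x)$ decreases by at least $\mu/13$.

Moreover, $\langle\nabla e_R(v),s-v\rangle\le6d_y$ for all $v\in\operatorname{int}R$ and $s\in R$.

**Lemma 4.4 (Range of the potential).** Over any run of Algorithm 3, the initial value of $W(x)$ exceeds its current value by at most $O(\epsilon T)$.

*Proof of Theorem 3.3.* By Propositions 4.1 and 4.3, a serious step is charged $\mu^2/(50^3LD^2)$ against the potential, and a model update is charged $\mu/13$. Every phase except the last ends with a model update. By Lemma 4.4, there are $O(dT)$ phases and $O(d^2TLD^2/\epsilon)$ serious steps in total. Each phase makes one primal LMO call.

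Each run of Algorithm 2 is a localization process with $H=M+LD^2$. In variant (a) we take $K=\mathcal Y$. In variant (b) we take $K=R$, and the bound on $\ell$ follows from the last claim of Proposition 4.3 and $6d_y\mu\le LD^2$. Summing Proposition 4.2(1) over the phases gives

$$O\big(d\cdot d^2TLD^2/\epsilon+dT\cdot d\Lambda\big)$$

rounds. This proves termination and the gradient count. Proposition 4.2(2) gives the dual count in variant (a). In variant (b), only step 5 calls the dual LMO. By Lemma B.4 it makes $O(d_y\ln(2d_y/\rho))=O(d\Lambda)$ calls per phase.

It remains to check the output. In variant (a), $\mathcal G_{\mathcal X}\le7d_x\mu\le\epsilon$ and $\mathcal G_{\mathcal Y}\le\mu/50\le\epsilon$. In variant (b), $\bar y\in\mathcal Y\subseteq R$ and $\bar y-y\in\rho(R-R)$. Smoothness and Proposition 4.3(2) give

$$\mathcal G_{\mathcal X}(x,\bar y)\le7d_x\mu+\rho LD^2,\qquad \mathcal G_{\mathcal Y}(x,\bar y)\le6d_y\mu+\rho M+\rho LD^2 .$$

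The sum of these bounds is $(7d_x+6d_y+1)\mu\le\epsilon$. ∎

### 4.2 Convex–Concave Problems

Here no serious steps are needed. Take $\gamma$ and $\eta$ as in Algorithm 2 with $\delta=\epsilon$. Run a localization process for $K=\mathcal X\times\mathcal Y$, starting from $Q=\Pi_{\mathcal X}\times\Pi_{\mathcal Y}$ and $V=V_{\mathcal X}\times V_{\mathcal Y}$. An LMO call over $K$ is one call over each factor.

Each round calls Locate. A returned halfspace is intersected with $Q$. For a returned point $z_i=(x_i,y_i)$, we add

$$\ell_i(z)=2\eta+\langle g_i,z-z_i\rangle,\qquad g_i=\big(\nabla_xf(z_i),-\nabla_yf(z_i)\big).$$

Once $P(\eta)=\emptyset$, we choose convex weights on the added functions with $\sum_i\lambda_i\ell_i>\eta$ on $Q$. The output is $(\bar x,\bar y)=\sum_i\lambda_iz_i$.

*Proof of Theorem 3.4.* The counts follow from Proposition 4.2 with $k=d$, $H=M$ and $N_{\rm s}=0$. For every $z=(x,y)\in K$, convexity and concavity give

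$$f(\bar x,y)-f(x,\bar y)\le\sum_i\lambda_i\big(f(x_i,y)-f(x,y_i)\big)\le\sum_i\lambda_i\langle g_i,z_i-z\rangle<\eta .$$

Thus the saddle-point gap is at most $\eta\le\epsilon$.

Now let $s$ and $s'$ attain the two Frank–Wolfe gaps at $(\bar x,\bar y)$. Take $x=\bar x+\gamma(s-\bar x)$ and $y=\bar y+\gamma(s'-\bar y)$. By smoothness, the left side above is at least $\gamma(\mathcal G_{\mathcal X}+\mathcal G_{\mathcal Y})-\eta/2$. Hence $\mathcal G_{\mathcal X}+\mathcal G_{\mathcal Y}\le3\eta/(2\gamma)=3\epsilon/5$. ∎

## 5 Conclusion

We reduced the oracle complexity of projection-free NC–C and C–NC optimization over polytopes from $O(\epsilon^{-3})$ to $O(\epsilon^{-2})$, and replaced pyramidal widths by dimensions. The LMO of the nonconvex player is needed only $O(\epsilon^{-1})$ times. Under Assumption 2.3 the same holds for the other LMO, up to a logarithm. In the C–C case, convergence is linear.

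Two questions remain. We do not know whether $\tilde O(\epsilon^{-1})$ dual LMO calls suffice when all gradient queries must be feasible. It is also open whether these rates can be attained with iterations as cheap as away steps.

## Appendix

**Organization.** Appendix A discusses earlier work. Appendix B collects the geometric tools and analyzes Locate. Appendices C and D prove Propositions 4.1 and 4.2. Appendix E proves Proposition 4.3 and Lemma 4.4.

## A Additional Related Work

The $O(\epsilon^{-2})$ Frank–Wolfe rate for nonconvex minimization is due to Lacoste-Julien (2016). Our sets $P(t)$ come from level methods (Lemaréchal et al., 1995), and central cuts go back to the center-of-gravity method of Levin and Newman. Averaging queries with weights obtained from cuts is the accuracy-certificate technique of Nemirovski et al. (2010).

Fomin & Gasnikov (2026) use cutting planes in the dual variable for strongly convex–concave problems with projections. They also offset the growth of a level set between epochs against its shrinkage under cuts, as we do in Proposition 4.2(1). Our halving rule makes this accounting available for a nonconvex objective with a moving primal iterate and LMO access.

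Obtaining separation from linear optimization is classical (Grötschel et al., 1988). Combined with accuracy certificates, it already points to polylogarithmic bounds for C–C problems. What Theorem 3.4 adds is a single factor $\log(1/\epsilon)$ with exactly feasible queries. For convex minimization, logarithmic LMO bounds are the subject of arXiv:2612.41315.

Optimizing over the hull of the atoms found so far is the idea of simplicial decomposition (von Hohenbalken, 1977). Algorithm 3 adds a barrier to this inner model and pairs it with an outer model for the maximizer.

## B Geometric Tools

*Proof of Lemma 3.1.* We build a list of vectors in $m$ steps. At each step, choose $v\neq0$ orthogonal to the list, and use two LMO calls to find a maximizer $s^+$ and a minimizer $s^-$ of $\langle v,\cdot\rangle$ on $K$. If $\langle v,s^+-s^-\rangle=0$, append $v$. Otherwise append $b=s^+-s^-$.

The final list is a basis of $\mathbb R^m$. Vectors of the first type are orthogonal to $K-K$, and those of the second type lie in $K-K$. So the latter form a basis $b_1,\dots,b_k$ of $\operatorname{span}(K-K)$. Let $V_K$ consist of the corresponding points $s_j^\pm$, and set

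$$\Pi_K^-=\frac1k\sum_j[s_j^-,s_j^+],\qquad \Pi_K=\{y\in\operatorname{aff}K:\langle v_j,s_j^-\rangle\le\langle v_j,y\rangle\le\langle v_j,s_j^+\rangle\ \ \forall j\}.$$

The inclusions are immediate. The matrix $(\langle v_i,b_j\rangle)$ is triangular, and its diagonal entries are the lengths of the intervals defining $\Pi_K$. In the coordinates of the basis $(b_j)$, the two volumes are therefore $k^{-k}$ and $1$. ∎

In the rest of this appendix, $P\subset\mathbb R^k$ is a convex body with central point $c$.

**Lemma B.1.** Every closed halfspace containing a point of $P'$ contains at least $1/9$ of the volume of $P$.

*Proof.* Write the point as $(kc+z)/(k+1)$ with $z\in P$. It is central for the body $(kP+z)/(k+1)\subseteq P$. That body has volume at least $\operatorname{vol}(P)/e$, and $1/(3e)>1/9$. ∎

The next lemma is a special case of the Remez-type inequality of Brudnyi & Ganzburg (1973). We give a direct proof.

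**Lemma B.2.** If $E\subseteq P$ is a convex body with $\operatorname{vol}E\ge\operatorname{vol}(P)/9$, then $\|a\|_P\le72k\|a\|_E$ for every affine $a$.

*Proof.* Suppose not. After scaling, $\|a\|_E=1$ and $a(z)=t>72k$ for some $z\in P$. For $i=0,\dots,18$, put $\tau_i=2i/t<1/(2k)$ and $E_i=(1-\tau_i)E+\tau_iz\subseteq P$. On $E_i$ the function $a$ takes values in $[2i-1,2i+1]$, so these sets overlap only in null sets. Each has volume at least $\operatorname{vol}(E)/2\ge\operatorname{vol}(P)/18$. Nineteen such sets cannot fit in $P$. ∎

**Lemma B.3.** Locate$(P,c)$ terminates. It returns a point of $K\cap P'$, or a halfspace that contains $K$ and has $c$ on its boundary. If it makes $J$ LMO calls and changes $V$ to $V^+$, then

$$\operatorname{vol}S(P,V^+)\le(73k^2)^{k+1}(2/3)^{J-1}\operatorname{vol}S(P,V).\tag{1}$$

*Proof.* Let $\tilde V$ be the atom set at a time when the loop condition holds, and write $S=S(P,\tilde V)$. By separation, there is $a_0\in S$ with $\|a_0\|_P=1$ and $a_0>0$ on $P'$. For $z\in P$, positivity at $(kc+z)/(k+1)$ gives $a_0(z)>-ka_0(c)$. Hence $|a_0|\le ka_0(c)$ on $P\cap\{a_0\le a_0(c)\}$, which has at least a third of the volume of $P$. Lemma B.2 yields $a_0(c)\ge1/(72k^2)$.

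Every $a\in S$ has $a(c)\ge-1$. With $\tau=1/(73k^2)$, it follows that $(1-\tau)a_0+\tau S\subseteq C$. Therefore

$$\operatorname{vol}S\le(73k^2)^{k+1}\operatorname{vol}C.\tag{2}$$

If a call finds $a(s)>0$, adding $s$ removes the halfspace $\{a':a'(s)\ge a(s)\}$ from $C$. Since $a$ is central, $\operatorname{vol}C$ is multiplied by at most $2/3$. Apply (2) just before the $J$-th call, and note that $S$ only shrinks afterward. This gives (1), which is trivial for $J=0$.

The set $S$ always contains $S(P,K)$, which has positive volume because it contains a neighborhood of the constant $-1/2$. So the same estimate bounds $J$, and the loop terminates.

Finally, suppose $a(s)\le0$, so that $a\le0$ on $K$. Since $a$ is interior to $C$, we have $a(c)>0$. Thus $a$ is nonconstant and $\{a\le a(c)\}$ is a halfspace containing $K$. ∎

**Lemma B.4.** Let $R\supseteq K$ be a convex body, $y\in R$ and $0<\rho\le1$. Then Locate$(y+\rho(R-R),y)$ makes $O(k\ln(2k/\rho))$ LMO calls.

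*Proof.* Put $P=y+\rho(R-R)$ and $\bar P=y+(R-R)\supseteq P\cup K$. By symmetry about $y$, $\|a\|_{\bar P}\le\|a\|_P/\rho$. Let $B=\{a:\|a\|_P\le1\}$. Then

$$-\tfrac12+\tfrac\rho2B\subseteq S(P,V^+)\qquad\text{and}\qquad S(P,V)\subseteq B.$$

Now (1) gives $(3/2)^{J-1}\le(146k^2/\rho)^{k+1}$. ∎

## C Proof of Proposition 4.1

Let $U=W(x^0)-N_{\rm s}\eta/4$, where $N_{\rm s}$ is the current number of serious steps. We show by induction that every $(w,\ell)\in\mathcal B$ satisfies

$$x+w\in\operatorname{dom}p,\qquad\|w\|\le\gamma D,\qquad F(x+w,y')\le U-\ell(y')\quad\forall y'\in\operatorname{dom}q.\tag{3}$$

The pair $(0,0)$ always belongs to $\mathcal B$, so (3) implies $W(x)\le U$, which is the claim. Initially (3) holds by the definition of $W$. We will use the identities $L\gamma^2D^2/2=\eta/4$ and $\gamma\delta=5\eta/2$.

**Adding a pair.** Let $s$ and $s'$ attain $\mathcal G_p(x,y)$ and $\mathcal G_q(x,y)$. The first two parts of (3) are clear for $w=\gamma(s-x)$. Smoothness of $f$ and convexity of $p$ and $q$ give

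$$\begin{aligned}F(x+w,y)&\le F(x,y)-\gamma\mathcal G_p+\eta/4,\\ U\ge F(x,y+\gamma(s'-y))&\ge F(x,y)+\gamma\mathcal G_q-\eta/4 .\end{aligned}$$

The stopping test failed, so $\mathcal G_p+\mathcal G_q>\delta$. Hence

$$F(x+w,y)\le U-\gamma\delta+\eta/2=U-2\eta.$$

By concavity of $F(x+w,\cdot)$,

$$F(x+w,y')\le U-2\eta+\langle\nabla_yf(x+w,y)-q'(y),y'-y\rangle=U-\ell(y').$$

**A serious step.** Let $x^+$ be the new iterate and fix $(w,\ell)\in\mathcal B$. Then

$$\hat x:=x^++\frac w2=\frac12(x+w)+\frac12\sum_i\lambda_i(x+w_i).$$

So $\hat x$ is the mean of a random point $\xi\in\operatorname{dom}p$ with $\|\xi-x\|\le\gamma D$. In particular $\hat x\in\operatorname{dom}p$, and $\mathbb E\|\xi-\hat x\|^2\le\gamma^2D^2$. Smoothness gives

$$f(\xi,y')\ge f(\hat x,y')+\langle\nabla_xf(\hat x,y'),\xi-\hat x\rangle-\tfrac L2\|\xi-\hat x\|^2.$$

Take expectations and apply Jensen's inequality to $p$. For $y'\in\operatorname{dom}q\subseteq Q$, we obtain

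$$F(\hat x,y')\le\mathbb EF(\xi,y')+\frac\eta4\le U-\frac{\ell(y')}2-\frac12\sum_i\lambda_i\ell_i(y')+\frac\eta4\le\Big(U-\frac\eta4\Big)-\frac{\ell(y')}2 .$$

This is (3) for the pair $(w/2,\ell/2)$ at $x^+$, with the new value of $U$. ∎

## D Proof of Proposition 4.2

Let $P_r(t)$ denote $P(t)$ at the start of round $r$, and put $P_r=P_r(2\eta)$. Then $P_1$ is the initial body $Q_0$. Fix a point $y_r\in P_r(\eta)$.

**Part 1.** Every function in the family is at most $2\eta+H$ on $K$, since halving preserves this bound. With $\tau=\eta/(\eta+H)$, it follows that $(1-\tau)y_r+\tau K\subseteq P_r$. So $P_r$ is a convex body, and

$$\operatorname{vol}P_r\ge(\tau/k)^k\operatorname{vol}Q_0.\tag{4}$$

Suppose that $j$ halvings occur between rounds $r$ and $r+1$. We claim that

$$\operatorname{vol}P_{r+1}\le\tfrac89\,4^{jk}\operatorname{vol}P_r.\tag{5}$$

First let $j=0$. A function added in round $r$ cannot be constant, since the constant $2\eta$ would make $P_{r+1}(\eta)$ empty. So either type of round cuts $P_r$ by a hyperplane through a point of $P_r'$. Lemma B.1 gives (5).

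Now let $j\ge1$. Then $P_{r+1}\subseteq P_r(2^{j+1}\eta)$. For $y$ in the latter set, the point $y_r+(y-y_r)/(2^{j+1}-1)$ lies in $P_r$, because the functions are affine. Therefore

$$\operatorname{vol}P_{r+1}\le(2^{j+1}-1)^k\operatorname{vol}P_r\le3^{jk}\operatorname{vol}P_r,$$

which implies (5).

Combining (4) and (5) gives $(\tau/k)^k\le(8/9)^{N-1}4^{kN_{\rm s}}$. Part 1 follows because $1/\ln(9/8)<9$ and $\ln4/\ln(9/8)<12$.

**Part 2.** Let $E$ be what remains of $P_r$ immediately after round $r$. By Lemma B.1, $\operatorname{vol}E\ge\operatorname{vol}(P_r)/9$. Halvings only enlarge $P(2\eta)$, so $E\subseteq P_{r+1}$. Lemma B.2 gives $\|a\|_{P_r}\le72k\|a\|_{P_{r+1}}$, and hence, for every $V$,

$$S(P_{r+1},V)\subseteq72k\cdot S(P_r,V).\tag{6}$$

Let $B=\{a:\|a\|_{Q_0}\le1\}$. The first set $S(P_1,V)$ is contained in $B$. Every set $S(P_r,V)$ contains $-\frac12+\frac12B$, because $P_r$ and $V$ lie in $Q_0$.

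Let $J_r$ be the number of LMO calls made by Locate in round $r$. Applying (1) and (6) alternately gives

$$2^{-(k+1)}\le(72\cdot73\,k^3)^{(k+1)N}(2/3)^{\sum_rJ_r-N}.$$

Taking logarithms yields $\sum_rJ_r=O(Nk\ln(2k))$. ∎

## E Proofs of Proposition 4.3 and Lemma 4.4

### E.1 Two facts about log-concave measures

Both barriers come from families of probability measures on $\mathbb R^k$ of the form

$$\nu_\theta(dz)=\exp\big(\langle\theta,z\rangle-h_0(z)-\Gamma(\theta)\big)\,dz ,$$

with $h_0$ convex.

- In the primal family, $h_0$ is the support function of $A$, the parameter $\theta$ lies in $\operatorname{int}\operatorname{conv}A$, and $\Gamma=u_A$.
- In the dual family, $h_0$ is the indicator of $R$, the parameter $\theta$ is arbitrary, and $\Gamma=\Gamma_R$.

In both cases the parameter set is open and the support has full dimension. For such a family, the mean map $\nabla\Gamma$ is a bijection onto the interior of the support, with inverse $\nabla\Gamma^*$ (Barndorff-Nielsen, 1978, Chapter 9). Its image is thus $\mathbb R^{d_x}$ in the primal family and $\operatorname{int}R$ in the dual family.

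We also use Grünbaum's inequality for log-concave densities: a closed halfspace containing the mean has probability at least $1/e$ (Lovász & Vempala, 2007).

**Lemma E.1.** Suppose $z$ is in the image of $\nabla\Gamma$ and $\Gamma(\theta)+\Gamma^*(z)-\langle\theta,z\rangle\le1/50$. Then every closed halfspace containing $z$ has $\nu_\theta$-probability at least $1/4$.

*Proof.* Write $z=\nabla\Gamma(\theta')$. The expression in the hypothesis equals

$$\Gamma(\theta)-\Gamma(\theta')-\langle\theta-\theta',z\rangle=\mathrm{KL}(\nu_{\theta'}\|\nu_\theta).$$

By Pinsker's inequality, the two measures differ by at most $1/10$ on any set. Since $z$ is the mean of $\nu_{\theta'}$, the halfspace has $\nu_\theta$-probability at least $1/e-1/10>1/4$. ∎

**Lemma E.2.** Let $\nu$ have density proportional to $e^{-h}$, where $h:\mathbb R^k\to[0,\infty]$ is convex and $h(z_0)=0$ for some $z_0$. Then $\nu(h\ge6k)<1/8$.

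*Proof.* Convexity gives $h((z+z_0)/2)\le h(z)/2$, so $\int e^{-h/2}\le2^k\int e^{-h}$. That is, $\mathbb E_\nu e^{h/2}\le2^k$. By Markov's inequality, $\nu(h\ge6k)\le(2e^{-3})^k<1/8$. ∎

### E.2 Proof of Proposition 4.3

**The last claim.** For the dual family, put

$$h_\theta(v)=\max_{s\in R}\langle\theta,s-v\rangle.$$

On $R$, the density of $\nu_\theta$ is proportional to $e^{-h_\theta}$. Suppose $(\theta,v)$ satisfies the hypothesis of Lemma E.1. The set $\{h_\theta\ge h_\theta(v)\}$ is a halfspace containing $v$, or the whole space, so it has probability at least $1/4$. Lemma E.2 then forces

$$h_\theta(v)<6d_y.\tag{7}$$

For $\theta=\nabla e_R(v)$, the expression in Lemma E.1 is zero. So (7) proves the last claim.

**Part 1.** Put $z=-\nabla_xf(x,y)/\mu$. The stopping test of Algorithm 2 gives

$$u_A(x)+u_A^*(z)-\langle x,z\rangle=\mathcal G_p(x,y)/\mu\le1/50.$$

If $s$ is added to $A$, then $\langle z,s-x\rangle>7d_x$. By Lemma E.1, the halfspace $\{\lambda:\langle\lambda,s-x\rangle\ge7d_x\}$ has $\nu_x$-probability at least $1/4$.

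The density of $\nu_x$ is proportional to $e^{-h}$, where $h(\lambda)=\max_{s'\in A}\langle\lambda,s'-x\rangle\ge0$ and $h(0)=0$. By Lemma E.2, the part of the halfspace where $h<6d_x$ has probability at least $1/8$. Adding $s$ raises $h$ by at least $1$ on this part and lowers it nowhere. Hence

$$\exp\big(u_{A\cup\{s\}}(x)-u_A(x)\big)\le1-\tfrac18(1-e^{-1})\le e^{-1/13}.$$

Thus $p(x)$, and with it $W(x)$, decreases by at least $\mu/13$.

**Part 2.** Put $g=\nabla_yf(x,y)$ and $\theta=g/\mu$. The stopping test gives

$$\Gamma_R(\theta)+e_R(y)-\langle\theta,y\rangle=\mathcal G_q(x,y)/\mu\le1/50.\tag{8}$$

So (7) holds with $v=y$, which is the first assertion.

Suppose $R$ is cut to $R^+$ by a hyperplane through $y$. Lemma E.1 gives $\nu_\theta(R^+)\le3/4$, and so $\Gamma_{R^+}(\theta)\le\Gamma_R(\theta)-1/4$. By concavity of $f(x,\cdot)$ on $\bar{\mathcal Y}$ and then (8), the new potential satisfies

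$$\begin{aligned}W^+(x)&\le p(x)+f(x,y)+\max_v\{\langle g,v-y\rangle-\mu e_{R^+}(v)\}\\&=p(x)+f(x,y)-\langle g,y\rangle+\mu\Gamma_{R^+}(\theta)\\&\le F(x,y)+\frac\mu{50}-\frac\mu4\ \le\ W(x)-\frac\mu{13}.\end{aligned}$$

This completes the proof. ∎

### E.3 Proof of Lemma 4.4

We have $W(x)=\mu u_A(x)+\max_y\{f(x,y)-q(y)\}$. We bound the decrease of each term.

**The primal barrier.** Let $\Pi\subset\mathbb R^{d_x}$ be a parallelepiped, and let $x$ have coordinates $\xi\in(0,1)^{d_x}$ with respect to its edges. After a linear change of variables, the integral defining $u_\Pi$ factorizes:

$$e^{u_\Pi(x)}=\frac1{\operatorname{vol}\Pi}\prod_i\Big(\frac1{\xi_i}+\frac1{1-\xi_i}\Big)\ge\frac{4^{d_x}}{\operatorname{vol}\Pi}.$$

Equality holds at the center. The function $u_A$ decreases as $\operatorname{conv}A$ grows, and $\Pi^-_{\mathcal X}\subseteq\operatorname{conv}A\subseteq\Pi_{\mathcal X}$ throughout the run. So $u_A(x)$ starts at no more than $\ln(4^{d_x}/\operatorname{vol}\Pi^-_{\mathcal X})$ and never falls below $\ln(4^{d_x}/\operatorname{vol}\Pi_{\mathcal X})$. The first term of $W$ therefore decreases by at most $\mu d_x\ln d_x$.

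**The maximum over $y$.** In variant (a), this term is $\Phi(x)$, so it decreases by at most $\Delta$.

In variant (b), $-e_R\le\Gamma_R(0)=\ln\operatorname{vol}R$. So the term starts at no more than

$$\max_{\mathcal X\times\bar{\mathcal Y}}f+\mu\ln\operatorname{vol}\Pi_{\mathcal Y}.$$

For a lower bound, let $y^*$ maximize $f(x,\cdot)$ on $\mathcal Y$ and set $\tau=\mu/(\mu+M)$. Let $y_\tau$ be the centroid of $E=(1-\tau)y^*+\tau\mathcal Y\subseteq R$. Jensen's inequality gives $\Gamma_R(\theta)\ge\ln\operatorname{vol}E+\langle\theta,y_\tau\rangle$ for every $\theta$, so $-e_R(y_\tau)\ge\ln\operatorname{vol}E$. Concavity gives $f(x,y_\tau)\ge\Phi(x)-\tau M\ge\Phi(x)-\mu$. The term is therefore always at least

$$\min_{\mathcal X}\Phi-\mu+\mu\ln(\tau^{d_y}\operatorname{vol}\mathcal Y).$$

By Lemma 3.1, the total decrease of $W$ in either variant is at most

$$\Delta+\mu\Big(1+d_x\ln d_x+d_y\ln\big(d_y(1+M/\mu)\big)\Big)=\Delta+O(\epsilon\Lambda)=O(\epsilon T).$$

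This proves the lemma. ∎
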